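# INDEPENDENT AGAINST JOINT BELIEFS IN THE FICTITIOUS PLAY PROCESS

Claude

*Autonomous unpublished manuscript*

## Abstract

A fictitious player may treat his opponents as independent (*IFP*) or may record their joint actions (*JFP*). Sela (1996) showed that this choice is immaterial in one-against-all games composed of two-person sub-games, and that beliefs approach equilibrium when each sub-game has identical payoff functions. We ask how far this extends when sub-games may have any number of players and both types of player may be present. We show that if some connected component contains an *IFP* player and a *JFP* player, each belonging to a sub-game with at least three players, then there is an open set of such games in which, after suitable initial histories, beliefs never converge and stay away from equilibrium. The two players may be arbitrarily far apart, and the failure survives inertia and small errors in optimization. This is the only obstruction: on every other structure, the process with inertia approaches equilibrium almost surely in every such game without payoff ties.

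## 1. Introduction

A player who follows the *fictitious play* (*FP*) process of Brown (1951) responds optimally to the past play of his opponents. With three or more players this rule has two readings. An *IFP* player responds to the product of his opponents' empirical distributions. A *JFP* player responds to their joint empirical distribution.

Each reading works well when interests are common. Monderer and Shapley (1996) proved that *IFP* players approach equilibrium in every game with identical payoff functions. Marden, Arslan and Shamma (2009) proved that *JFP* players with inertia reach a pure equilibrium almost surely in every potential game without payoff ties. The cycles found by Shapley (1964), Jordan (1993), and Foster and Young (1998) occur in games whose players have different payoffs. The lower bounds for potential games of Panageas et al. (2023) and Anagnostides et al. (2026) concern the speed of convergence.

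Sela (1996) studied *compound games*, in which one player uses a single strategy in several two-person sub-games. He showed that the two readings coincide there (his Lemma 1), and that beliefs approach equilibrium if each sub-game has identical payoff functions (his Proposition 8). Ewerhart and Valkanova (2020) extended the theory to networks of two-person games, where the readings still coincide (see also Viossat and Zapechelnyuk (2013) and Kara and Başar (2025)). In all these convergence theorems, either everybody uses the same reading or the reading does not matter.

We study the remaining case. We allow any family of sub-games, each with identical payoff functions, and any assignment of the two types to the players. A player is *sensitive* if he belongs to a sub-game with at least three players. The structure is *split* if some connected component contains sensitive players of both types.

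Our main result is a counterexample on every split structure. We construct a game and initial histories after which beliefs never converge and stay away from equilibrium. This remains true in all nearby games and for all sufficiently accurate approximate best replies. It follows that, for games without ties, the process with inertia is guaranteed to approach equilibrium if and only if the structure is not split.

In particular, a single *JFP* player overturns the Monderer–Shapley theorem on an open set of three-player games. Moreover, the two types need not meet in any sub-game in which their beliefs matter. An arbitrarily long chain of two-person games between them is enough.

## 2. An Illustration

Consider two firms, each run by three managers who share its profit. The firms are connected by a chain of intermediaries, and each pair of neighbors in the chain shares the profit from its own trade. The managers of the first firm keep a separate record on each colleague. Those of the second firm keep joint records. With inertia and without payoff ties, each firm alone learns an equilibrium, and so does each firm together with the intermediaries. We shall see that the whole industry may fail to learn.

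Here is the idea, informally. Suppose that two colleagues abandon an old routine at date $\theta$. At a later date $t$, a joint record gives probability $\theta/t$ to both of them using the old routine. Separate records give $(\theta/t)^2$.

Now suppose that a manager of the first firm considers a new routine. Adopting it has a fixed cost, brings a bonus that fades like $1/t$, and brings a larger fine that fades like $1/t^2$. At some date he adopts it, merely because time has passed. His fixed cost can finance incentives for everybody else to follow him, and then the story starts again.

The fine is produced in his own firm, by separate records. The bonus is harder to produce. Payoffs are shared, so a bonus based on somebody's old routine tempts that person to return to it. Joint records make it possible to produce the bonus in the second firm without this temptation, and the chain carries it to the first firm.

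## 3. The Fictitious Play Process

Let $N$ be a set of $n$ players. Player $i$ has a finite strategy set $S_i$ and a payoff function $u_i$ on $S=\prod_i S_i$. For a mixed profile $\sigma$ let
$$\operatorname{gap}(\sigma)=\max_i\max_{s_i\in S_i}\,[u_i(s_i,\sigma_{-i})-u_i(\sigma)].$$
The equilibria are the profiles with gap zero.

A *path* is a sequence $s(1),s(2),\dots$ in $S$. Let $\sigma_i(t)$ be the empirical distribution of $s_i(1),\dots,s_i(t)$. The path *approaches equilibrium* if the distance from $\sigma(t)$ to the set of equilibria tends to zero. By compactness, this is equivalent to $\operatorname{gap}(\sigma(t))\to0$.

Each player has a *type*. After stage $t$, the belief of an *IFP* player $i$ is $\prod_{j\ne i}\sigma_j(t)$. The belief of a *JFP* player $i$ is the empirical distribution of $s_{-i}(1),\dots,s_{-i}(t)$.

Initial beliefs are given by an arbitrary *initial history* $s(1),\dots,s(T)$. A continuation of it is an *$\eta$-path* if, for every $t\ge T$ and every $i$, the strategy $s_i(t+1)$ is an $\eta$-best reply to player $i$'s belief after stage $t$. The $0$-paths are the usual *FP* processes, with any tie-breaking rule.

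In the process *with inertia*, a number $\alpha\in(0,1)$ is fixed. At each stage after $T$, each player independently receives an opportunity to revise with probability $\alpha$. If he receives one and his last strategy is not a best reply, he chooses some best reply. Otherwise he repeats his last strategy.

## 4. The Model

A *structure* consists of the players, their types, and a family $\mathcal E$ of subsets of $N$ that covers $N$. Each $E\in\mathcal E$ has at least two members and is called a *sub-game*. Two distinct players are *adjacent* if they belong to a common sub-game. Components are taken with respect to adjacency.

A *compound game* on the structure is given by finite strategy sets and by one function $u_E:\prod_{i\in E}S_i\to\mathbb R$ for each sub-game. Thus every sub-game has identical payoff functions. A player uses the same strategy in all his sub-games, and
$$u_i=\sum_{E\ni i}u_E .$$
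A unilateral deviation changes the deviator's payoff by the same amount as it changes the *potential* $U=\sum_E u_E$.

A game is *without ties* if no player is indifferent between two of his strategies against a pure profile of the others. For given strategy sets, such games are open and dense among compound games.

Recall that a player is *sensitive* if he belongs to some $E$ with $|E|\ge3$, and that the structure is *split* if some component contains both a sensitive *IFP* player and a sensitive *JFP* player.

## 5. Identities

This section treats structures that are not split. The arguments are those of Sela (1996), Monderer and Shapley (1996), and Marden, Arslan and Shamma (2009). We include them to cover inertia and arbitrary initial histories.

**Lemma 1:** A player who is not sensitive has the same expected payoffs under both types of belief.

**Proof:** Each summand of his payoff involves only one opponent, and the two beliefs have the same marginals. ■

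**Lemma 2:** Fix a game and $\alpha$. There is a constant $C$ such that, almost surely under inertia, every $s_i(t+1)$ is a $C/\sqrt t$-best reply for all large $t$. If the last profile of the initial history consists of best replies, then this holds for all $t\ge T$ with a probability that tends to one as $T\to\infty$.

**Proof:** A player who receives an opportunity plays a best reply. During the $v$ stages ending at $t$, his belief moves by at most $nv/t$ in total variation. So the claim holds at $t$ if every player has played a best reply within the last $\lceil\sqrt t\rceil$ stages. The probability that some player receives no opportunity in so many stages is at most $n(1-\alpha)^{\sqrt t}$, which is summable. ■

**Proposition 3:** Suppose that the structure is not split. In every compound game without ties, and after every initial history, the process with inertia approaches equilibrium almost surely.

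**Proof:** Components can be treated separately. By Lemma 1 we may then assume that all players have the same type.

Suppose that they are *IFP* players. By multilinearity and Lemma 2, almost surely
$$U(\sigma(t+1))-U(\sigma(t))\ge\frac{\operatorname{gap}(\sigma(t))}{t+1}-O(t^{-3/2}).$$
Hence $\sum_t\operatorname{gap}(\sigma(t))/t<\infty$. The gap changes by $O(1/t)$ per stage, so it tends to zero.

Suppose that they are *JFP* players. The *score* of a strategy is its total payoff against the opponents' past profiles. A player's *lag* is his highest score minus the score of his last strategy. Let $D_0>0$ and $D_1$ bound from below and above the absolute payoff change caused by a unilateral deviation. With probability $\alpha^n$ everybody receives an opportunity at the next stage, after which all lags are at most $D_1$.

Assume that the last profile is $s$ and that all lags are at most $B$. With probability $(1-\alpha)^{nv}$ nobody receives an opportunity for $v=\lceil B/D_0\rceil+1$ stages. From then on, as long as $s$ is repeated, every strategy that is worse than $s_i$ against $s_{-i}$ has a lower score than $s_i$. If $s$ is an equilibrium, it is therefore repeated forever.

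Otherwise $s$ is repeated until some player's lag is positive. With probability $\alpha(1-\alpha)^{n-1}$ this player alone receives the next opportunity. His move strictly raises $U$, and afterwards all lags are at most $B+(v+1)D_1$.

There can be fewer than $|S|$ successive increases of $U$. So the conditional probability of eventually repeating an equilibrium forever has a positive lower bound, independent of the history. By Lévy's zero-one law, this event has probability one. ■

## 6. Split Structures

Our main result is the following.

**Proposition 4:** On every split structure there exist a compound game $G$, a number $\eta>0$, and arbitrarily long initial histories with the following property. In every game whose payoff functions are within $\eta$ of those of $G$, along every $\eta$-path that continues one of these histories, $\sigma(t)$ does not converge, and $\operatorname{gap}(\sigma(t))\ge\eta$ for all $t\ge T$.

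We construct the game here with integer-valued strategies. In the Appendix we make it finite and complete the proof. As in Shapley (1964), runs will grow geometrically. As in Sela's reduced game, one player will act for several agents who do not interact with each other. We call these agents *counters*.

**The counters.** Choose a sensitive *IFP* player and a sensitive *JFP* player in one component. This component contains a triangle, so the two are joined by a walk $i_0,i_1,\dots,i_{2L}$ of even length, with $L\ge1$. Here $i_0$ is the *IFP* player and $i_{2L}$ is the *JFP* player. Put $\rho=3^{2L+2}$.

Each counter $c$ has an owner, a value $z_c\in\mathbb Z$ chosen by the owner, and a *date* $\tau_c$. Every counter except $r_0$ also has a *leader* $\ell(c)$.

| Counter | Owner | Date | Leader |
|---|---|---|---|
| $r_0$ (the *clock*) | $i_0$ | $\rho$ | none |
| $a,\ a'$ | two other members of one sub-game of $i_0$ | $3$ | $b_0$ |
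| $b_h$, $h=1,2,\dots,2L$ | $i_h$ | $3^h$ | $b_{h-1}$ |
| $d,\ d'$ | two other members of one sub-game of $i_{2L}$ | $\rho/3$ | $b_{2L}$ |
| $r_h$, $h=2,4,\dots,2L$ | $i_h$ | $\rho$ | $b_{h-1}$ |

The symbol $b_0$ denotes the clock shifted by one: $z_{b_0}=z_{r_0}+1$ and $\tau_{b_0}=1$. A strategy of a player is a list of values for his counters. A player without counters has a single strategy.

Put $w_c=1$ for $c\in\{a,a',b_1\}$, and $w_c=1/(3L+1)$ for the other $3L+1$ counters that have a leader. These weights sum to 4.

**The payoffs.** For a *child* $c$ and a set $P$ of one or two *parents*, define the *ramp*
$$R(c\mid P)=\Big(z_c-\max_{f\in P}z_f\Big)^+ .$$
The potential is $U=U_1+U_2+U_3+U_4$, where
$$U_1=\sum_{c\ne r_0}w_c\Big[z_c-z_{b_0}-\frac{\tau_c}{\tau_{\ell(c)}}R(c\mid\ell(c))\Big],$$
$$U_2=90\,\big[\,3R(r_{2L}\mid d,d')-R(r_{2L}\mid d)-R(r_{2L}\mid d')\,\big],$$
$$U_3=30\sum_{h=1,3,\dots,2L-1}\frac{\rho}{3^h}\big[R(r_{h-1}\mid b_h)-R(r_{h+1}\mid b_h)\big],$$
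$$U_4=-26\,(\rho/3)^2\,R(r_0\mid a,a').$$
In the language of Section 2, $U_1$ makes everybody follow the clock, $U_2$ produces the bonus, $U_3$ carries it, and $U_4$ is the fine.

Write each $z_c-z_{b_0}$ as a sum of differences $z_e-z_{\ell(e)}$ along the chain of leaders. Then $U$ is a sum of *terms*, each a multiple of a ramp or of such a difference. The counters in any term have distinct owners who belong to a common sub-game. We assign the term to such a sub-game, and this defines the functions $u_E$.

Note that a player's payoff is additive in his own counters. Note also that in every ramp, the child's date is at least three times the date of each parent.

**The gains.** Let $\Gamma_c^k$ be the change in $U$ when $z_c$ is raised from $k-1$ to $k$. It is computed by two rules:

- Raising the child from $k-1$ to $k$ increases a ramp by 1 if all parents are below $k$.
- Raising a parent from $k-1$ to $k$ decreases a ramp by 1 if the child is at least $k$ and the other parent, if there is one, is below $k$.

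In all other cases the ramp does not change. Raising the clock to $k$ also raises $b_0$ to $k+1$.

We want counter $c$ to reach the value $k$ at about stage $\tau_c\rho^k$. Define $g_c(x)$, for $x>0$, as the expected value of $\Gamma_c^k$ at time $x\rho^k$ under this ideal timetable. Precisely, draw a date uniformly from $(0,x]$. Declare $z_f<k$ if the date is at most $\tau_f$, and $z_f<k+1$ if it is at most $\rho\tau_f$. If the owner of $c$ is a *JFP* player, use one draw for all his opponents. If he is an *IFP* player, use independent draws for different opponents.

**Lemma 5:** Let $\mu=1/(6L+2)$. For every counter $c$ and every $x>0$,
$$\operatorname{sign}(x-\tau_c)\,g_c(x)\ \ge\ \mu\min\{1,\ |x/\tau_c-1|\}.\tag{1}$$

**Proof:** The event $z_f<k$ has probability $p_f=\min\{1,\tau_f/x\}$.

Let $c\ne r_0$. Its own summand in $U_1$ contributes
$$w_c\Big(1-\frac{\tau_c}{\max\{x,\tau_{\ell(c)}\}}\Big).$$
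This quantity satisfies (1), since $w_c\ge2\mu$ and $\tau_c\ge3\tau_{\ell(c)}$. It is therefore enough to check that the remaining contributions are nonpositive for $x\le\tau_c$ and nonnegative for $x\ge\tau_c$. There are four kinds.

1. A parent of a ramp in $U_1$ or $U_4$ receives a nonnegative contribution, because the ramp has a negative coefficient. The contribution vanishes until the child's date.

2. For odd $h$, the two contributions of $U_3$ to $b_h$ cancel, because the two children have the same date.

3. The contribution of $U_2$ to $d$ is $90(1-p_{r_{2L}})$ if its owner is a *JFP* player, and $90(1-p_{r_{2L}})(1-3p_{d'})$ otherwise. Both vanish for $x\le\rho$. Both are nonnegative for $x\ge\rho$, where $3p_{d'}=\rho/x$. The same holds for $d'$.

4. The owner of $r_{2L}$ is a *JFP* player, so $U_2$ contributes $90(3p_d-2p_d)=30\rho/\max\{x,3^{2L+1}\}$ to this counter. Hence, for every $h=2,4,\dots,2L$, the contribution of $U_2+U_3$ to $r_h$ is
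$$\frac{30\rho}{\max\{x,3^{h+1}\}}-\frac{30\rho}{\max\{x,3^{h-1}\}}.$$
This is nonpositive, and it vanishes for $x\ge\rho/3$.

It remains to consider the clock. Put $y=\rho/\max\{x,3\}$. The owner is an *IFP* player, so $U_4$ contributes $-26y^2$. The contribution of $U_3$ is $30y$, and that of $U_1$ is $-4+9(1-3y)^+$. Thus
$$g_{r_0}(x)=(1-y)(26y-4)+9(1-3y)^+ .$$
If $x<\rho$, then $y>1$ and $g_{r_0}\le-22(y-1)$. If $1/6\le y\le1$, then $g_{r_0}\ge(1-y)/3$. If $y\le1/6$, then $g_{r_0}\ge-4+9/2$. Each of these bounds implies (1). ■

**Proof of Proposition 4:** See Appendix.

Together with Proposition 3, this gives a characterization.

**Proposition 6:** Fix a structure and $\alpha\in(0,1)$. The following are equivalent.

1. The structure is not split.
2. In every compound game without ties, and after every initial history, the process with inertia approaches equilibrium almost surely.

On a split structure there is a nonempty open set of compound games in each of which suitable initial histories make the probability of failure arbitrarily close to one.

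**Proof:** By Proposition 3, the first statement implies the second. Suppose that the structure is split, and take any compound game sufficiently close to $G$. Such games include games without ties. Take a long history from Proposition 4 and extend it by one stage of best replies. By Lemma 2, the process with inertia is then an $\eta$-path with probability arbitrarily close to one. ■

In particular, the second statement holds for *every* assignment of types if and only if all the sub-games are two-person games.

**Example 7**

Let the sub-games be $\{1,2,3\}$, $\{3,4\}$ and $\{4,5,6\}$. Players 1, 2, 3 are *IFP* players and players 4, 5, 6 are *JFP* players. Proposition 3 applies to the compound of any two of these sub-games, whereas the compound of all three is split. The walk $3,4,5$ gives a counterexample with eight counters. The failure persists if $\{3,4\}$ is replaced by any chain of two-person sub-games.

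With three players, the initial history can be reduced to one profile.

**Proposition 8:** Let there be three players, not all of the same type. There exist a game with identical payoff functions and a pure profile such that, in every sufficiently close game, every $0$-path starting from this profile has non-convergent $\sigma(t)$ and $\liminf_t\operatorname{gap}(\sigma(t))>0$.

**Proof:** See Appendix.

## 7. Concluding Remarks

The two halves of Proposition 3 rest on different measures of progress. *IFP* players raise the potential of their beliefs. *JFP* players with inertia raise the potential of their actions. In a network of two-person games both arguments are available. A sensitive player invalidates one of them throughout his component, and Proposition 4 shows that when both are lost no other argument can take their place.

Our games have large strategy sets, and we have not tried to minimize them. Failure is proved for particular initial histories. It cannot hold for all histories in a game without ties, since a process that starts at a maximizer of the potential stays there. Finally, our positive result for *JFP* players uses inertia, while the counterexamples hold with or without it.

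## 8. Appendix

**Proof of Proposition 4:** We use the construction of Section 6. Constants implicit in $O(\cdot)$ depend only on the structure and the chosen walk. We shall choose small numbers $\lambda\in(0,1)$ and $\varepsilon\le1/100$, and then a large integer $H$. Put
$$\varepsilon_h=\varepsilon\lambda^{2L+2-h}\qquad(0\le h\le 2L+2),$$
and write $\varepsilon_c=\varepsilon_h$ when $\tau_c=3^h$.

*Step 1. The finite game.* Every term $\psi$ of $U$ is unchanged when the same integer is added to all its counters. Call the difference between the largest and the smallest of these counters the *spread*. Then $|\psi|=O(1+\text{spread})$.

Let $m=10H$. Choose $\Lambda=O(H)$ that bounds every $|\psi|$ whenever the spread is at most $m$. In the game $G$, counters take values in $\mathbb Z/m\mathbb Z$, and each $\psi$ is replaced by a function $\bar\psi$ defined as follows. If the arguments have integer representatives with spread at most $3H$, then $\bar\psi$ is the value of $\psi$ at these representatives. This is well defined because $3H<m/2$. Otherwise $\bar\psi=-\Lambda$.

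A difference in $(3H,6H]$ is not congruent modulo $m$ to any number in $[-3H,3H]$. Therefore, for integer arguments,
$$\bar\psi=\psi\ \text{ if the spread is at most }3H,\qquad \bar\psi\le\psi\ \text{ if it is at most }6H.\tag{2}$$

*Step 2. The schedule.* Take any $k_0$ with $\rho^{k_0-1}\ge1/\varepsilon_0$, and let $T=2\rho^{k_0}$. The initial history is the reduction modulo $m$ of
$$z_c(t)=\max\{k\in\mathbb Z:\ \tau_c\rho^k<t\},\qquad 1\le t\le T.$$
Given any continuation, lift it to the integers recursively, by choosing
$$z_c(t+1)\in\big(z_{r_0}(t)-5H,\ z_{r_0}(t)+5H\big].$$
Beliefs computed from the lifted path project onto the actual beliefs.

Put $\theta_k=\rho^k$ for $k\le k_0$. For $k\ge k_0$, put
$$\theta_{k+1}=\max\Big\{\#\{t\le(1+\varepsilon)\rho\theta_k:\ z_{r_0}(t)<k\},\ \ (1-\varepsilon)\rho\theta_k-1\Big\}.$$
For every path and every $k$,
$$1-2\varepsilon\le\frac{\theta_{k+1}}{\rho\theta_k}\le1+\varepsilon.\tag{3}$$

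At stage $t$, call the pair $(c,k)$ *premature* if $t\le(1-\varepsilon_c)\tau_c\theta_k$, and *overdue* if $t>(1+\varepsilon_c)\tau_c\theta_k$. The stage is *on schedule* if $z_c(t)<k$ for all premature pairs and $z_c(t)\ge k$ for all overdue pairs. The initial history is on schedule.

In Steps 3–5 we assume that stages $1,\dots,t$ are on schedule, where $t\ge T$. We show that sufficiently accurate best replies keep stage $t+1$ on schedule.

*Step 3. Expected gains on the integers.* Fix $(c,k)$ and put $x=(t+1)/\theta_k$. Let $\gamma_c^k$ be the expectation of $\Gamma_c^k$ under the owner's lifted belief after stage $t$.

For a counter $f$, compare the set of past stages with $z_f<k$ to the set of past stages not exceeding $\tau_f\theta_k$. They differ only inside the window $(1\pm\varepsilon_f)\tau_f\theta_k$. Since $1/t\le\varepsilon_0$, this accounts for a fraction $O(\varepsilon_f)$ of the first $t$ stages. By (3), the events $z_{b_0}<k$ and $z_f<k+1$ similarly agree with the ideal timetable, up to a fraction $O(\varepsilon)$. These estimates on sets control joint frequencies as well as products of frequencies. Thus, for either type of owner,
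$$|\gamma_c^k-g_c(x)|=O(\varepsilon).\tag{4}$$

There is a better estimate when $\tau_c/2\le x\le2\tau_c$. Consider first a ramp in which $c$ is a parent. Its child has not yet reached $k$, because the child's date is at least $3\tau_c$. Likewise, by (3), when $c$ is the clock the children of $b_0$ have not yet reached $k+1$. These ramps contribute exactly zero to both $\gamma_c^k$ and $g_c(x)$.

Consider next a ramp in which $c$ is the child. Every parent $f\ne b_0$ has $\varepsilon_f\le\lambda\varepsilon_c$. If the parent is $b_0$, then $\tau_c=3$ and $1.5\,\theta_k\le t+1\le6\theta_k$. This forces $k\ge k_0$ and $t>(1+\varepsilon)\rho\theta_{k-1}$. By the schedule and the definition of $\theta_k$, the number of past stages with $z_{b_0}<k$ is then exactly $\theta_k$. The error in this frequency is thus at most $1/t\le\varepsilon_0=\lambda\varepsilon_c$. We obtain
$$|\gamma_c^k-g_c(x)|=O(\lambda\varepsilon_c)\qquad\text{if }\tau_c/2\le x\le2\tau_c.\tag{5}$$

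Let $K\ge1$ bound the constants in (4) and (5). Choose
$$\lambda=\frac{\mu}{2K},\qquad \varepsilon=\min\Big\{\frac1{100},\frac{\mu}{4K}\Big\},\qquad \delta=\frac{\mu\varepsilon_1}{2}.$$
If $(c,k)$ is overdue or premature at stage $t+1$, then $|x/\tau_c-1|\ge\varepsilon_c$. Inside the range of (5), Lemma 5 gives $\operatorname{sign}(x-\tau_c)\gamma_c^k\ge\mu\varepsilon_c/2$. Outside this range, Lemma 5 and (4) give the lower bound $\mu/4$. Hence, at stage $t+1$,
$$\gamma_c^k\ge\delta\ \text{ for overdue pairs},\qquad \gamma_c^k\le-\delta\ \text{ for premature pairs}.\tag{6}$$

*Step 4. Expected gains in $G$.* Put $\kappa=z_{r_0}(t)$. Since stage $t$ is on schedule,
$$(1-\varepsilon)\rho\theta_\kappa<t\le(1+\varepsilon)\rho\theta_{\kappa+1},$$
and so $2\theta_\kappa<t<t+1<2\theta_{\kappa+2}$. Therefore, at stage $t+1$, all pairs with $k\le\kappa-1$ are overdue and all pairs with $k\ge\kappa+2$ are premature.

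No past value exceeds $\kappa+1$. Values below $\kappa-H$ occurred only up to stage $(1+\varepsilon)\rho\theta_{\kappa-H}\le2^{1-H}t$. Under either type of belief, all opponents' counters therefore lie in $[\kappa-H,\kappa+H]$, except with probability at most $n2^{1-H}$.

Consider changing one counter from a value $j\in(\kappa-5H,\kappa+5H]$ to a value $j'\in[\kappa-1,\kappa+1]$. Outside the exceptional event, every term containing this counter has spread at most $6H$ at $j$ and at most $2H$ at $j'$. By (2), the gain in $G$ is at least the gain in the integer game. On the exceptional event both gains are $O(H)$, because $|\bar\psi|\le\Lambda$ and the functions $\Gamma_c^k$ are uniformly bounded.

Now fix $H$ so large that the resulting error $O(H2^{-H})$ is at most $\delta/2$. For every such change,
$$\text{expected gain in }G\ \ge\ \text{expected gain in the integer game}-\delta/2.\tag{7}$$

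*Step 5. The induction.* Suppose that $j=z_c(t+1)$ violates the schedule. If $(c,k)$ is overdue for some $k>j$, let $j'$ be the largest overdue index. If $(c,k)$ is premature for some $k\le j$, let $j'+1$ be the smallest premature index. In both cases $j'\in[\kappa-1,\kappa+1]$.

By (6), every unit step from $j$ to $j'$ gains at least $\delta$ in the integer game. By (7), the owner gains at least $\delta/2$ in $G$ by changing this one counter to $j'$. Consequently, for every $\eta'<\delta/2$, every $\eta'$-path in $G$ stays on schedule forever.

*Step 6. The conclusion.* Consider a path that stays on schedule. The clock has the value $k-1$ at all stages in
$$\big((1+\varepsilon)\rho\theta_{k-1},\ (1-\varepsilon)\rho\theta_k\big].\tag{8}$$
Since $\rho\ge81$, for large $k$ these stages make up more than three quarters of the history at the end of the interval. Each residue modulo $m$ therefore has frequency above $3/4$ infinitely often. Hence $\sigma(t)$ does not converge.

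Next let $t\ge T$ and $\kappa=z_{r_0}(t)$, so that $\kappa\ge k_0-1$. By (3) and (8), the clock has had the value $\kappa-2$ in at least $\theta_\kappa/2$ stages, while $t<3\rho^2\theta_\kappa$. Thus $\sigma_{i_0}(t)$ gives this residue probability at least $1/(6\rho^2)$.

By (6) and (7), changing the clock from $\kappa-2$ to $\kappa-1$ gains at least $\delta/2$ against the belief of $i_0$, whatever the values of his other counters. He is an *IFP* player, so this belief is the product of the $\sigma_j(t)$. Therefore, in $G$,
$$\operatorname{gap}(\sigma(t))\ge\frac{\delta}{12\rho^2}.$$

Put $\eta=\delta/(36\rho^2)$. An $\eta$-path in a game within $\eta$ of $G$ is a $3\eta$-path in $G$, and $3\eta<\delta/2$. So it stays on schedule, and its gap in the perturbed game is at least $3\eta-2\eta=\eta$. Neither $G$ nor $\eta$ depends on $k_0$, so the initial history may be arbitrarily long. ■

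**Proof of Proposition 8:** Apply Proposition 4 to the structure with the single sub-game $N$. Let $u$ be the common payoff function of $G$, extended multilinearly. Fix one of the initial histories, and let $X_i=T\sigma_i(T)$.

Give each player a new strategy $o$, and extend the common payoff as follows.

- If only player $j$ uses $o$, the payoff is $u(X_j,s_{-j})$.
- If only the opponents $j,l$ of player $i$ use $o$, the payoff is $u(s_i,X_j,X_l)$ when $i$ is an *IFP* player, and $\sum_{t\le T}u(s_i,s_{-i}(t))$ when he is a *JFP* player.
- If all three use $o$, the payoff is 0.

Finally, subtract a constant for each player who uses $o$, so large that $o$ is never an $\eta$-best reply. Call the new game $\hat G$.

Start at $(o,o,o)$ and follow with $v\ge0$ profiles of old strategies. Compare this with the path in $G$ in which the same $v$ profiles follow the initial history. Up to an additive constant, a player's expected payoffs from his old strategies in $\hat G$ are his expected payoffs in $G$ multiplied by a common factor. The factor is $(T+v)/(1+v)$ for a *JFP* player, and the square of this number for an *IFP* player. Both are at least one.

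Hence every $\eta$-path in $\hat G$ from $(o,o,o)$ yields an $\eta$-path in $G$. The empirical distributions of the two paths differ by a quantity that tends to zero. So the path in $\hat G$ has non-convergent $\sigma(t)$ and $\liminf_t\operatorname{gap}(\sigma(t))\ge\eta$.

A $0$-path in a game within $\eta/3$ of $\hat G$ is an $\eta$-path in $\hat G$. In the perturbed game, the lower limit of its gap is at least $\eta/3$. ■
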